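# Sharp Finite-Expert Approximation for Mean Field Routing in Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a mean field equilibrium predicts the loads of a Mixture-of-Experts router with $N$ experts and $T$ tokens. Sen (2026) bounds the $\ell_1$ error by $O(1/\sqrt N+\sqrt{N/T})$ in a weak-congestion regime. We prove the bound $\sinh(\beta Q)(1/\sqrt N+1/\sqrt T)$, where $\beta$ is the inverse temperature and $Q$ bounds the quality scores. It holds for every continuous nondecreasing congestion cost and, when capped at 1, is optimal up to an absolute factor. For linear congestion we then determine the worst-case error jointly in congestion strength, temperature and both sample sizes. With $R=e^{2\beta Q}$, $n=\min\{N,T\}$ and normalized congestion strength $g\ge1$, it has order

$$\min\Big\{1,\ \frac1g\log\Big(1+\sqrt{R\min\{g,R\}/n}\Big)\Big\}.$$

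Stronger congestion therefore improves the approximation, first at rate $g^{-1/2}$ and eventually at rate $g^{-1}$. No smoothness or dimension assumption is needed.

## 1. Introduction

A Mixture-of-Experts (MoE) layer must send tokens to suitable experts without overloading any of them [8]. Sen [13] models this trade-off as a mean field game, in which each token chooses a softmax routing distribution against prices set by the aggregate load. The finite-expert approximation theorem of that paper (Theorem 7) compares the finite equilibrium with its infinite-population limit and gives the rate $O(1/\sqrt N+\sqrt{N/T})$.

This bound has three limitations. It is vacuous when $N$ is comparable to $T$, and its best value over $N$ is $T^{-1/4}$. Its proof requires $\beta\lambda<2$, where $\lambda$ is the congestion coefficient, whereas the main experiments in [13] use $\beta\lambda=10$. Finally, its constant diverges as $\beta\lambda\uparrow2$, which leaves open whether congestion harms the approximation.

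We make three contributions. **(1)** We prove an explicit and sharp $O(1/\sqrt N+1/\sqrt T)$ bound, uniform over monotone congestion costs (Theorem 5). **(2)** For linear costs, we find the worst-case error as a function of all parameters, up to absolute constants (Theorem 6). This is our main result, and it includes the small-sample regime in which linearization fails. **(3)** As a complement, we give the stability threshold of the momentum solver of [13], which shows that the equilibria can be computed at every $\beta\lambda$ (Proposition 8).

## 2. MoE Routing as a Mean Field Game

Tokens $x$ have law $\mathcal D$, expert types $u$ have law $\pi$, and $q(x,u)$ is the quality score. We measure load relative to a balanced allocation: an expert receiving a fraction $\rho_i$ of the batch has price $c(N\rho_i)$. The **linear cost** $\lambda\rho_i$ of [13] is $c(z)=\lambda z/N$. Its **capacity-aware cost** is $c(z)=(\lambda/N)(z-C_{\rm factor})_+$.

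For a bounded measurable load density $h\ge0$, the entropy-regularized best responses produce the load density

$$\mathcal Sh(u)=\int\frac{e^{\beta[q(x,u)-c(h(u))]}}{\int e^{\beta[q(x,u')-c(h(u'))]}\,\pi(du')}\,\mathcal D(dx).$$

**Definition 1 (Equilibria and Approximation Error)** *The mean field equilibrium is a bounded density $r$ with $r=\mathcal Sr$ everywhere. Given tokens $x_1,\dots,x_T$ and experts $u_1,\dots,u_N$, the finite equilibrium $\hat r=N\rho^{N,T}$ solves the same equation for the empirical measures. The approximation error is*

$$\mathcal E=\sum_{i=1}^N\Big|\rho_i^{N,T}-\frac{r(u_i)}N\Big|.$$

The comparison in [13, Theorem 7] is between a vector and a density. Definition 1 makes it precise by evaluating the density at the sampled experts, as the proof there does.

## 3. Theoretical Analysis

All proofs are deferred to Appendix A. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

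**Definition 2 (Assumptions)** *(A1) **Bounded quality**: $q$ is measurable and $|q|\le Q$. (A2) **Monotone congestion**: $c:[0,\infty)\to\mathbb R$ is continuous and nondecreasing. (A3) **Sampling**: the $x_t\sim\mathcal D$ and $u_i\sim\pi$ are mutually independent.*

The underlying probability spaces are arbitrary, and $c$ may depend on $N$ and $T$. Throughout, $R=e^{2\beta Q}$ and $n=\min\{N,T\}$. The following inequality replaces the contraction hypothesis.

**Proposition 3 (Residual Bound)** *Under (A1)–(A2), every equilibrium $r$ and every bounded $h\ge0$ satisfy $\|r-h\|_{L^1(\pi)}\le\|\mathcal Sh-h\|_{L^1(\pi)}$.*

**Proposition 4 (Existence and Uniqueness)** *Under (A1)–(A2), both equilibria in Definition 1 exist and are unique.*

**Theorem 5 (Approximation for Every Monotone Cost)** *Under (A1)–(A3), for all $N,T\ge1$,*

$$\mathbb E\,\mathcal E\le(\mathbb E\,\mathcal E^2)^{1/2}\le\sinh(\beta Q)\Big(\frac1{\sqrt N}+\frac1{\sqrt T}\Big),$$

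*and also $\mathbb E\,\mathcal E\le2$. Conversely, for all $N,T,\beta,Q$, some instance satisfies*

$$\mathbb E\,\mathcal E\ge\frac1{18}\min\Big\{1,\ \sinh(\beta Q)\Big(\frac1{\sqrt N}+\frac1{\sqrt T}\Big)\Big\}.$$

There is thus no trade-off between $N$ and $T$: any $N\ge T$ gives the rate $T^{-1/2}$. The instances in the lower bound have no congestion. The next theorem measures how much congestion helps.

**Theorem 6 (Worst-Case Error for Linear Costs)** *Let $\beta c(z)=gz$ with $g\ge0$; in the notation of [13], $g=\beta\lambda/N$. Put*

$$\bar g=\max\{1,g\},\qquad K=\frac{R\min\{\bar g,R\}}n,\qquad \Psi=\min\Big\{1,\frac{\log(1+\sqrt K)}{\bar g}\Big\}.$$

*(i) Every instance satisfying (A1) and (A3) has $\mathbb E\,\mathcal E\lesssim\Psi$.*

*(ii) There is an absolute constant $n_0$ such that, for every $g\ge0$ and all $R,N,T\ge n_0$, some instance has $\mathbb E\,\mathcal E\gtrsim\Psi$.*

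Table 1: Order of the worst-case error in Theorem 6.

| Congestion | Threshold for $n$ | Above threshold | Below threshold |
|---|---|---|---|
| $g\le1$ | $R$ | $\sqrt{R/n}$ | $1$ |
| $1\le g\le R$ | $gR$ | $\sqrt{R/(gn)}$ | $\min\{1,\ g^{-1}\log(1+gR/n)\}$ |
| $g\ge R$ | $R^2$ | $R/(g\sqrt n)$ | $g^{-1}\log(1+R^2/n)$ |

The extremal instances explain these rates. Divide tokens and experts into $J$ domains, with each token preferring its own. Sampling creates relative imbalances of order $\sqrt{J/n}$. Only a fraction of order $J/R$ of the traffic crosses between domains, so prices correct small imbalances only when $gJ/R\gtrsim1$. Above the threshold, the worst case is therefore $J\asymp\max\{1,R/\bar g\}$. Below it, price differences are large and cross-domain traffic responds exponentially, which produces the logarithm.

**Remark 7 (Other Comparisons)** *If $\lambda$ is held fixed as $N\to\infty$, either cost of [13] vanishes, and one may prefer to compare with the congestion-free density $r^0\le R$. Perturbing logits by a function of oscillation $\omega$ moves a softmax by at most $\omega/2$ in $L^1$. Proposition 3 therefore gives $\|r-r^0\|_{L^1(\pi)}\le\beta\lambda R/(2N)$, and the rate $O(1/\sqrt N+1/\sqrt T)$ holds for this comparison too.*

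*Theorem 10 in the appendix of [13] asserts this rate, under contraction, for a Voronoi embedding of the loads. That statement fails as written. For constant $q$ and uniform $\pi$ on a circle, all loads are $1/N$, and the embedded $L^1$ error is $\sum_i|1/N-\pi(V_i)|$. Its mean does not vanish, because $N\pi(V_i)$ converges in law to the average of two independent exponential variables.*

Finally, consider the momentum iteration $\rho^{(k+1)}=\mu\rho^{(k)}+(1-\mu)S(\rho^{(k)})$, where $0\le\mu<1$ and $S$ is the aggregate response on the simplex.

**Proposition 8 (Convergence with Momentum)** *Suppose $\rho_i\mapsto c(N\rho_i)$ is nondecreasing and $\lambda$-Lipschitz. The iteration is Lipschitz in $\ell_1$ with constant*

$$\max\{\mu,\ (1-\mu)\beta\lambda/2-\mu\}.$$

*It thus converges geometrically when $\beta\lambda<2(1+\mu)/(1-\mu)$, and the choice $\mu=\beta\lambda/(4+\beta\lambda)$ works for every $\beta\lambda$. Above this threshold the equilibrium can be unstable.*

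## 4. Related Work

The routing model is due to Sen [13]. Mouzouni [11] also treats expert routing as a mean field congestion game. Such equilibria solve an entropic transport problem with one penalized marginal, in line with the connection between Cournot–Nash equilibria and transport developed by Blanchet and Carlier [6].

The closest statistical result is that of Andrade, Peyré and Poon [2]. They prove parametric bounds for unbalanced entropic plans tested against bounded functions, assuming Lipschitz costs on compact spaces and regularity of the penalties. Their constants depend on the penalties and are exponential in the inverse regularization. For balanced transport, finite-sample bounds for plans or potentials appear in [4, 10, 12]. The exponent $1/2$ is therefore familiar. Our additions are an explicit sharp constant valid for every monotone cost, and matching bounds in the penalty strength, temperature and sample size together.

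Several ingredients have precedents. Testing the empirical optimality conditions at the population solution follows Rigollet and Stromme [12]. Proposition 3 is a substitutes argument [5], related to the link between order preservation and $L^1$ nonexpansiveness [7]. The existence proof uses monotone iteration in the style of Fortet [9]. Lemma 9 adapts the usual proof of Kantorovich's inequality, and Lemma 10 combines a Doeblin minorization with truncated test functions. The capping of rows and columns in Lemma 12 is borrowed from transport rounding [1]. Linear convergence of sufficiently damped logit iterations is known (see [3] for a local spectral analysis), and Proposition 8 only supplies the global threshold for this model.

## 5. Conclusion

The mean field approximation of MoE routing needs neither weak congestion nor a batch much larger than the number of experts. Its worst-case error over all monotone costs is governed by $\sinh(\beta Q)$. For linear costs, Theorem 6 gives the order of the further gain from congestion.

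**Limitations and Future Directions** The lower bounds concern the finite equilibrium itself, not arbitrary estimators of $r$. They are worst cases over bounded scores, so additional geometry may improve the dependence on $\beta Q$. Theorem 5 covers capacity-aware costs, but we have not determined their sharp dependence on $\lambda$. Dependent tokens and jointly trained experts fall outside (A3).

## Appendix A. Proofs

Write $k=e^{\beta(q+Q)}\in[1,R]$. Every measurable kernel with values in $[1,R]$ arises in this way. Brackets $\langle\cdot\rangle_t$ and $\langle\cdot\rangle_i$ denote averages over sampled tokens and experts, and $\langle\cdot\rangle$ averages over all indices present.

### A.1. Proof of Proposition 3

Let $A=\{r>h\}$. Passing from $h$ to $r$ weakly raises prices on $A$ and weakly lowers them elsewhere. Each token's probability of choosing $A$ therefore weakly decreases. Hence $\int_Ar\le\int_A\mathcal Sh$ and $\int_{A^c}r\ge\int_{A^c}\mathcal Sh$, so

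$$\|r-h\|_{L^1}\le\int_A(\mathcal Sh-h)\,d\pi+\int_{A^c}(h-\mathcal Sh)\,d\pi\le\|\mathcal Sh-h\|_{L^1}.\qquad\blacksquare$$

### A.2. Proof of Proposition 4

The finite game is a special case of the general one. Normalize $c(0)=0$, and let $\psi$ be the inverse of $z\mapsto ze^{\beta c(z)}$. Then $\psi(W)/W=e^{-\beta c(\psi(W))}$ is continuous, nonincreasing and at most 1. Starting from $b_0=1$, define

$$W_j(u)=\int\frac{k(x,u)}{\int k(x,\cdot)b_j\,d\pi}\,\mathcal D(dx),\qquad b_{j+1}=\frac{\psi(W_j)}{W_j}.$$

By induction, $b_j$ decreases and $W_j$ increases. Moreover, $\int\psi(W_j)\,d\pi\le\int b_jW_j\,d\pi=1$. Thus $\psi(W_j)\le2$ on a set of measure at least $1/2$, and $\int b_{j+1}\,d\pi\ge e^{-\beta c(2)}/2$. It follows that $W_j$ has a bounded limit $W$. By dominated convergence, $r=\psi(W)$ is an equilibrium.

Two equilibria agree almost everywhere by Proposition 3. They then have the same softmax denominators, hence the same function $W$, and both equal $\psi(W)$ everywhere. ∎

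### A.3. Proof of Theorem 5

Factor the mean field routing density as $p(x,u)=k(x,u)a(x)b(u)$, where

$$b=\frac{e^{-\beta c(r)}}{\int e^{-\beta c(r)}d\pi},\qquad a(x)=\frac1{\int k(x,\cdot)b\,d\pi},\qquad s=\int a\,d\mathcal D.$$

Then $\int p\,d\pi=1$, $\int p\,d\mathcal D=r$, and $a,s\in[1/R,1]$.

**Lemma 9 (Structure of the Equilibrium)** *We have*

$$\frac1R\le\frac{\sup r}R\le sb\le\inf r\le1,\qquad\int rb\,d\pi\le1,\qquad\iint p^2\le\cosh^2(\beta Q).$$

*If $\beta c(z)=gz$, then $g(\sup r-\inf r)\le\log R$, and $b\le2e^{-g(r-2)}$ wherever $r\ge2$.*

**Proof** Since $1\le k\le R$, we have $r/R\le sb\le r$ pointwise. By (A2), $b$ is a nonincreasing function of $r$. If $r(u)\ge r(u')$, then

$$r(u')/R\le r(u)/R\le sb(u)\le sb(u')\le r(u')\le r(u).$$

This proves the first assertion. Chebyshev's association inequality gives $\int rb\le1$ and $\int rb^2\le\int b^2$.

Set $y=\|a\|_{L^2(\mathcal D)}\|b\|_{L^2(\pi)}$. Cauchy–Schwarz under the density $p$ gives $\iint pab\le\|a\|_2(\int rb^2)^{1/2}\le y$. Integrating $(Rab-p)(p-ab)\ge0$, we obtain

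$$\iint p^2\le(R+1)y-Ry^2\le\frac{(R+1)^2}{4R}=\cosh^2(\beta Q).$$

For linear costs, $b\propto e^{-gr}$ and $\sup b/\inf b\le R$, which bounds the oscillation of $r$. The last claim follows from $\pi(r\le2)\ge1/2$ and $\int b\,d\pi=1$. ∎

Subscripts now denote evaluation at the sample, as in $p_{ti}=p(x_t,u_i)$. Define

$$Z_t=\langle p_{ti}\rangle_i,\qquad\zeta_t=Z_t-1,\qquad\eta_i=\langle p_{ti}\rangle_t-r_i,\qquad m=\langle r_i\rangle-1.$$

**Upper bound.** In the finite game, the response to the candidate loads $(r_i)$ is $\langle p_{ti}/Z_t\rangle_t$. Also,

$$\big\langle|p_{ti}/Z_t-p_{ti}|\big\rangle=\langle|\zeta|\rangle.\tag{1}$$

Proposition 3 thus gives $\mathcal E\le\langle|\eta|\rangle+\langle|\zeta|\rangle$. By independence,

$$\mathbb E\langle\eta^2\rangle=\frac{\iint p^2-\int r^2}T,\qquad\mathbb E\langle\zeta^2\rangle=\frac{\iint p^2-1}N.$$

Both numerators are at most $\sinh^2(\beta Q)$. The inequalities of Jensen and Minkowski give the stated bound. Also, $\mathbb E\,\mathcal E\le1+\mathbb E\langle r_i\rangle=2$.

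**Lower bound.** A centered binomial variable $X$ of variance $v>0$ has $\mathbb EX^4\le v+3v^2$. By Hölder's inequality,

$$\mathbb E|X|\ge\frac{v^{3/2}}{(v+3v^2)^{1/2}}\ge\frac12\min\{\sqrt v,v\}.\tag{2}$$

Let $\xi$ equal $(R+1)/2$ with probability $1/(R+1)$, and $(R+1)/(2R)$ otherwise. Its mean is 1. Let $e_j$ be the mean absolute deviation of an average of $j$ independent copies. By (2),

$$e_j\ge\frac12\min\Big\{\frac{\sinh(\beta Q)}{\sqrt j},\frac{\tanh(\beta Q)}2\Big\}\ge\frac16\min\Big\{1,\frac{\sinh(\beta Q)}{\sqrt j}\Big\}.$$

Take $c=0$, let both laws be uniform on $\mathbb R/\mathbb Z$, and let $I$ be an arc of length $1/(R+1)$. Consider two kernels.

- If $k=1+(R-1)\mathbf 1_{u\in I}$, then $r_i\sim\xi$, so $\mathbb E\,\mathcal E\ge\mathbb E|m|=e_N$.
- If $k=1+(R-1)\mathbf 1_{u-x\in I}$, then $r=1$, and every section of $p$ has the law of $\xi$. Since $\hat r_i=\langle p_{ti}/Z_t\rangle_t$, equation (1) gives $\mathbb E\,\mathcal E\ge e_T-e_N$.

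Finally, $\max\{e_N,e_T-e_N\}\ge(e_N+e_T)/3$. ∎

### A.4. Three Estimates for Linear Costs

In this subsection $\beta c(z)=gz$ with $g\ge1$, and $\tau=R/n$. Define the price errors $f_i=g(\hat r_i-r_i)$. For suitable normalizers $\varphi_t$, the finite equilibrium has routing density

$$\hat p_{ti}=p_{ti}e^{\varphi_t-f_i},\qquad\langle\hat p_{ti}\rangle_i=1,\qquad\langle\hat p_{ti}\rangle_t=\hat r_i.$$

Set $\hat A=\langle ae^\varphi\rangle$ and $\hat B=\langle be^{-f}\rangle$. Since $\langle\hat p\rangle=1$,

$$1/R\le\hat A\hat B\le1.\tag{3}$$

We use the weighted sampling error and the event

$$\Xi=\Big\langle\frac{\eta^2+m^2}{sb}\Big\rangle+\Big\langle\frac{\zeta^2}a\Big\rangle,\qquad\Omega=\big\{\langle a\rangle/s\in[\tfrac12,2],\ \langle b\rangle\in[\tfrac12,2]\big\}.$$

By $p^2\le Rabp$ and Lemma 9, the three terms of $\Xi$ have expectations at most

$$\frac R{sT}\iint pa=\frac RT,\qquad\frac R{\sup r}\cdot\frac{\int r^2}N\le\frac RN,\qquad\frac RN\int rb\le\frac RN.$$

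Also $\int(a/s)^2\le R$ and $\int b^2\le R$. Using Chebyshev's inequality for $\Omega$, we obtain

$$\mathbb E\,\Xi\le3\tau,\qquad\mathbb P(\Omega^c)\le8\tau.\tag{4}$$

For $M\in\mathbb R$, let $y_i$ and $z_t$ be $f_i-M$ and $\varphi_t-M$ clipped to $[-1,1]$. Define

$$\Gamma_M=\big\langle p_{ti}(e^{\varphi_t-f_i}-1)(z_t-y_i)\big\rangle.$$

Every summand is nonnegative.

**Lemma 10 (Truncated Energy)** *On $\Omega$, $\Gamma_M\le12\,\Xi$ for every $M$. If $M$ is a median of $(f_i)$, then also*

$$\big\langle\min\{|f-M|^2,|f-M|\}\big\rangle\lesssim g\,\Xi,\qquad\langle y^2\rangle\lesssim R\,\Xi.$$

**Proof** Let $Y=\langle by\rangle/\langle b\rangle$. The row and column averages of $\hat p-p$ are $-\zeta_t$ and $f_i/g-\eta_i$. Since $\langle f\rangle=-gm$ and $\langle\eta+m\rangle=\langle\zeta\rangle$,

$$\Gamma_M+\frac{\operatorname{Cov}(y,f)}g=\langle(y-Y)(\eta+m)\rangle-\langle(z-Y)\zeta\rangle.\tag{5}$$

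The covariance is taken over $i$. It is nonnegative because $y$ is a nondecreasing function of $f$.

We have $|e^{\varphi_t-f_i}-1|\ge1-e^{-|z_t-y_i|}\ge|z_t-y_i|/3$ and $p\ge ab$. Therefore

$$3\Gamma_M\ge\langle ab(z-y)^2\rangle=\langle b\rangle\langle a(z-Y)^2\rangle+\langle a\rangle\langle b(y-Y)^2\rangle.$$

On $\Omega$ this gives

$$\langle a(z-Y)^2\rangle+\langle sb(y-Y)^2\rangle\le6\Gamma_M.\tag{6}$$

By Cauchy–Schwarz, the right side of (5) is at most $\sqrt{12\Gamma_M\Xi}$. Thus the left side is at most $12\,\Xi$.

Now let $M$ be a median. For each $i$, at least half the indices $i'$ lie weakly on the other side of $M$. Hence

$$\operatorname{Cov}(y,f)=\tfrac12\langle(y_i-y_{i'})(f_i-f_{i'})\rangle\ge\tfrac14\langle y(f-M)\rangle,$$

which proves the first displayed claim. Since $y$ has median zero, $Y^2\le2\langle(y-Y)^2\rangle$. The second claim follows from (6) and $sb\ge1/R$. ∎

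**Lemma 11 (Product Weights)** *On $\Omega$, let $a'_t,b'_i\ge0$ satisfy $a'_tb'_i\le\Lambda p_{ti}$. Set $\Pi=\langle a'\rangle\langle b'\rangle$ and $\hat\Pi=\langle a'e^\varphi\rangle\langle b'e^{-f}\rangle$. Then*

$$\hat\Pi\lesssim\Pi+\Lambda\Xi,\qquad\Pi\lesssim\hat\Pi+\Lambda\Xi.$$

**Proof** Assume $\Pi>0$. Let $M_1,M_2$ be medians of $\varphi,f$ under the weights $a'e^\varphi$ and $b'e^{-f}$, respectively. Each of the rectangles

$$\mathcal R_-=\{\varphi\le M_1\}\times\{f\ge M_2\},\qquad\mathcal R_+=\{\varphi\ge M_1\}\times\{f\le M_2\}$$

carries at least a quarter of $\hat\Pi$. If $M_1\le M_2+1$, restricting to $\mathcal R_-$ gives $\Pi\ge\hat\Pi/(4e)$. Otherwise, clip at $M=M_2$. On $\mathcal R_+$ we then have $z-y\ge1$ and $e^{\varphi-f}-1\ge e^{\varphi-f}/2$, so $\Lambda\Gamma_{M_2}\ge\hat\Pi/8$.

For the second inequality, take the medians under $a'$ and $b'$. If $M_1\ge M_2-1$, then $\mathcal R_+$ gives $\hat\Pi\ge\Pi/(4e)$. Otherwise $\mathcal R_-$ gives $\Lambda\Gamma_{M_2}\ge\Pi/8$. Lemma 10 completes both arguments. ∎

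The last estimate controls large price errors. For $\ell>0$, put

$$U_\ell=\langle a\mathbf 1_{\varphi>\ell}\rangle,\qquad V_\ell=\langle sb\mathbf 1_{f<-\ell}\rangle.$$

**Lemma 12 (Large Price Errors)** *(a) Always $\min\{U_\ell,V_\ell\}\le e^{-\ell}$. On $\Omega$, if $\ell$ is at least an absolute constant $\ell_0$, then $\min\{U_\ell,V_\ell\}\lesssim e^{-\ell/2}\,\Xi$.*

*(b) For each $\kappa\ge4$ there is a random variable $H\ge0$ with $\mathbb EH\lesssim\tau/\kappa+1/g$ such that, simultaneously for all $\ell\ge\log\kappa$,*

$$\mathcal E\le4\ell/g+|m|+H+4\kappa^2\min\{U_\ell,V_\ell\}.$$

**Proof of (a)** By (3), $U_\ell V_\ell\le e^{-2\ell}s\hat A\hat B\le e^{-2\ell}$. On $\Omega$, apply Lemma 11 to the pairs $(a\mathbf 1_{\varphi>\ell},b)$, $(a,b\mathbf 1_{f<-\ell})$ and $(a,b)$. This gives

$$e^\ell\hat BU_\ell\lesssim U_\ell+\Xi,\qquad e^\ell(\hat A/s)V_\ell\lesssim V_\ell+\Xi,\qquad s\lesssim\hat A\hat B+\Xi.\tag{7}$$

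Take $\ell_0$ large. If $\hat B\ge e^{-\ell/2}$ or $\hat A/s\ge e^{-\ell/2}$, one of the first two inequalities proves the claim. Otherwise $\hat A\hat B\le se^{-\ell}$, and the third gives $s\lesssim\Xi$. Then $U_\ell\le e^{-\ell}\hat A\le e^{-\ell}s\lesssim e^{-\ell}\Xi$.

**Proof of (b)** Let $\chi(v)=\max\{1/\kappa,1-\kappa v\}$. Checking its two branches shows that

$$v\chi(v)^2\le(1-\chi(v))/\kappa\qquad(0<v\le1).\tag{8}$$

Define

$$H_+=\Big\langle\big(\langle p_{ti}\chi(a_t)\rangle_t-r_i\big)_+\Big\rangle_i,\qquad H_-=\Big\langle\big(\langle p_{ti}\chi(sb_i)\rangle_i-1\big)_+\Big\rangle_t.$$

A random variable $X$ with mean $-d<0$ satisfies $\mathbb EX_+\le\operatorname{Var}(X)/(4d)$, because $X_+\le(X+d)^2/(4d)$.

Given $u_i$, the variable inside $H_+$ has $d=\int p(1-\chi(a))\,d\mathcal D$. By $p\le Rab$ and (8), its variance is at most $Rb_id/(\kappa T)$. Given $x_t$, the variable inside $H_-$ has $d=\int p(1-\chi(sb))\,d\pi$. Since $sb\le1$, its variance is likewise at most $Ra_td/(s\kappa N)$. Therefore

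$$\mathbb EH_\pm\le\tau/(4\kappa).\tag{9}$$

*Overloaded experts.* Let $A=\{i:f_i>2\ell\}$ and $B=\{t:\varphi_t>2\ell\}$. Set $p'_{ti}=p_{ti}/\max\{1,Z_t\}$ for $t\in B$, and $p'_{ti}=\hat p_{ti}$ otherwise. Every row of $p'$ has average at most 1. On $B\times A^c$ we have $\hat p\ge p'$, so

$$\langle\hat r\mathbf 1_A\rangle\le\langle p'\mathbf 1_A\rangle+\langle|\zeta|\mathbf 1_B\rangle.$$

For $i\in A$ we have $p'_{ti}\le p_{ti}$, and $p'_{ti}\le p_{ti}/\kappa$ when $\varphi_t\le\ell$. Thus, for $i\in A$,

$$p'_{ti}\le p_{ti}\chi(a_t)+\kappa a_t\mathbf 1_{\varphi_t>\ell}\,p'_{ti}.$$

Combining these bounds with $|\zeta_t|\le\kappa a_t+\zeta_t^2/(4\kappa a_t)$ yields

$$\langle(\hat r-r)\mathbf 1_{f>2\ell}\rangle\le H_++\frac\Xi{4\kappa}+2\kappa U_\ell.\tag{10}$$

*Underloaded experts.* Now let $A=\{i:f_i<-2\ell\}$ and $B=\{t:\varphi_t<-2\ell\}$. Set $p'_{ti}=p_{ti}\min\{1,r_i/(r_i+\eta_i)\}$ for $i\in A$, and $p'_{ti}=\hat p_{ti}$ otherwise. Column $i\in A$ has average at least $r_i-|\eta_i|$, and $\hat p\ge p'$ on $B^c\times A$. Since $p'=\hat p$ off $A$,

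$$\langle(r-\hat r)\mathbf 1_A\rangle\le\langle|\eta|\mathbf 1_A\rangle+\big\langle\mathbf 1_B(\langle p'_{ti}\rangle_i-1)\big\rangle_t.$$

For $t\in B$ we have $p'_{ti}\le p_{ti}$, and $p'_{ti}\le p_{ti}/\kappa$ when $f_i\ge-\ell$. Hence, for $t\in B$,

$$p'_{ti}\le p_{ti}\chi(sb_i)+\kappa sb_i\mathbf 1_{f_i<-\ell}\,p'_{ti}.$$

When $f_i<-\ell$, column $i$ of $p'$ has average at most $r_i$. The last term therefore contributes at most $\langle\kappa sbr\mathbf 1_{f<-\ell}\rangle$. Indices with $r_i\le\kappa$ account for at most $\kappa^2V_\ell$. If $r_i>\kappa\ge4$, Lemma 9 gives $\kappa sb_ir_i\le2r_i^2e^{-gr_i/2}\le C/g$ for an absolute constant $C$. Using $|\eta_i|\le\kappa sb_i+\eta_i^2/(4\kappa sb_i)$, we conclude that

$$\langle(r-\hat r)\mathbf 1_{f<-2\ell}\rangle\le H_-+\frac\Xi{4\kappa}+\frac Cg+2\kappa^2V_\ell.\tag{11}$$

Finally,

$$\mathcal E=2\langle(\hat r-r)_+\rangle+m=2\langle(r-\hat r)_+\rangle-m.$$

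Indices with $|f_i|\le2\ell$ contribute at most $2\ell/g$ to either average. Take the better of (10) and (11), and set $H=2(H_++H_-+\Xi/(4\kappa)+C/g)$. Equations (4) and (9) bound $\mathbb EH$. ∎

### A.5. Proof of Theorem 6(i)

For $g\le1$ the claim follows from Theorem 5. Let $g\ge1$. Since $\mathbb E\,\mathcal E\le2$, it suffices to prove $\mathbb E\,\mathcal E\lesssim g^{-1}\log(1+\sqrt K)$.

Let $M$ be a median of $f$. Since $\langle f\rangle=-gm$,

$$\mathcal E\le\frac2g\langle|f-M|\rangle+|m|.\tag{12}$$

Lemma 9, concavity of the logarithm and $K\ge R/n$ give

$$\mathbb E|m|\le\frac{\log R}{g\sqrt n}\le\frac{2\log(1+\sqrt K)}g.$$

So $|m|$ is within the claimed bound. Write $G=\min\{g,R\}$, so that $\tau=K/G$. By (4) and concavity,

$$\mathbb P(\Omega^c)\log G\le8\min\{1,K/G\}\log G\le8\log(1+K)\le16\log(1+\sqrt K).\tag{13}$$

**Case 1: $g\le R$ and $K\le1$.** On $\Omega$, Lemma 10 gives $\langle|f-M|\rangle\lesssim\sqrt{g\Xi}+g\Xi$. The right side has expectation $O(\sqrt K)$. Off $\Omega$, Cauchy–Schwarz, Theorem 5 and (4) give

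$$\mathbb E[\mathcal E\mathbf 1_{\Omega^c}]\lesssim\sqrt\tau\cdot\sqrt\tau=K/g.$$

Thus $\mathbb E\,\mathcal E\lesssim\sqrt K/g$.

**Case 2: $g\le R$ and $K\ge1$.** Apply Lemma 12 with $\kappa=4K$, so that $\mathbb EH\lesssim1/g$. On $\Omega$, choose $\ell=\ell_0+6\log\kappa$. Then $\kappa^2\min\{U_\ell,V_\ell\}\lesssim\Xi/\kappa$, whose expectation is $O(1/g)$. Off $\Omega$, choose $\ell=\log(g\kappa^2)$. Then $\kappa^2\min\{U_\ell,V_\ell\}\le1/g$. Altogether,

$$\mathbb E\,\mathcal E\lesssim\mathbb E|m|+\frac{1+\log\kappa+\mathbb P(\Omega^c)\log g}g,$$

and (13) finishes this case.

**Case 3: $g\ge R$.** Lemma 9 applies to both games, so $|r-1|$ and $|\hat r-1|$ are at most $(\log R)/g\le1/2$. In particular, $\mathcal E\le2(\log R)/g$, and (13) handles $\Omega^c$.

Put $L=1+\langle Z\rangle+R\,\Xi$, so that $\mathbb EL\le2+3K$. On $\Omega$ we have $Z_tb_i\le2Rp_{ti}$ and $a_t/s\le Rp_{ti}$. Lemma 11, applied to $(Z,b)$ and $(a/s,1)$, gives

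$$\langle Ze^\varphi\rangle\hat B\lesssim L,\qquad(\hat A/s)\langle e^{-f}\rangle\lesssim L.$$

Equations (3) and (7) give $s\lesssim\hat A\hat BL$. Moreover, $\langle e^f\rangle\le2\langle\hat re^f\rangle=2\langle Ze^\varphi\rangle$. Multiplying these bounds, we get $\langle e^f\rangle\langle e^{-f}\rangle\lesssim L^3$.

Since $M$ is a median, both $\langle e^{f-M}\rangle$ and $\langle e^{M-f}\rangle$ are at least $1/2$. Hence $\langle e^{|f-M|}\rangle\lesssim L^3$. The function $(1+\log v)^2$ is concave for $v\ge1$, so

$$\langle(f-M)^2\rangle^{1/2}\lesssim1+\log L.\tag{14}$$

If $K\ge1$, Jensen's inequality bounds the expectation of the right side by $O(\log(1+\sqrt K))$. If $K\le1$, use $|f-M|\le|y|(1+|f-M|)$. Lemma 10, (14) and Cauchy–Schwarz then give

$$\mathbb E\big[\mathbf 1_\Omega\langle|f-M|\rangle\big]\lesssim(R\,\mathbb E\,\Xi)^{1/2}\big(\mathbb E(1+\log L)^2\big)^{1/2}\lesssim\sqrt K.$$

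In both cases (12) completes the proof. ∎

### A.6. Proof of Theorem 6(ii)

Let $\theta>0$ be a small absolute constant, chosen below. Implicit constants do not depend on $\theta$ until it is fixed. Take an integer $2\le J\le\theta\min\{n,R\}$, and put $\delta=\sqrt{J/n}\le\sqrt\theta$.

**The instance.** Tokens and experts are uniform on $J$ domains. Set $k=R$ within a domain and $k=1$ across domains. By symmetry, $r=1$.

Let $\sigma_j$ and $\nu_j$ be the sampled fractions of tokens and experts in domain $j$. By the formula $r=\psi(W)$ in A.2, experts in that domain share a finite load $1+d_j$. Set $d_j=0$ if there are none. Then $\mathcal E=\sum_j\nu_j|d_j|$. Define

$$w_j=\frac{\nu_je^{-gd_j}}{\sum_l\nu_le^{-gd_l}},\qquad L_j=\frac{\sigma_j}{1+(R-1)w_j},\qquad F=\sum_jL_j,\qquad A_j=Fw_j.$$

Here $L_j$ and $A_j$ are the masses leaving and entering domain $j$ through the constant part of the kernel. Domain $j$ receives total mass $A_j+(R-1)w_jL_j$. Consequently,

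$$\nu_jd_j=\sigma_j-\nu_j+A_j-L_j,\qquad A_jL_j\le\frac{F\sigma_j}{R-1}.\tag{15}$$

Let $\Delta=\sum_j(\sigma_j-\nu_j)_+=\sum_j(\nu_j-\sigma_j)_+$. From (15),

$$F=\sum_j\min\{A_j,L_j\}+\sum_j(L_j-A_j)_+\le\sqrt{FJ/(R-1)}+\Delta+\mathcal E.$$

Hence

$$F\lesssim J/R+\Delta+\mathcal E.\tag{16}$$

**Sampling imbalance.** Put $\epsilon_j=|\sigma_j-1/J|+|\nu_j-1/J|$. Then $\mathbb E\sum_j\epsilon_j^2\lesssim1/n$ and $\mathbb E\Delta^2\lesssim\delta^2$. Averaging out the larger sample by Jensen's inequality and applying (2) gives $\mathbb E\Delta\gtrsim\delta$. By the Paley–Zygmund and Markov inequalities, with probability bounded below by an absolute constant,

$$\Delta\asymp\delta,\qquad\sum_j\epsilon_j^2\lesssim1/n.$$

Work on this event. Domains with $\epsilon_j>C\delta/J$ contribute $O(\delta/C)$ to either expression for $\Delta$. Domains with $|\sigma_j-\nu_j|<\delta/(CJ)$ contribute at most $\delta/C$. Fix a large absolute $C$. The remaining domains of each sign contribute at least $\Delta/2$, and each contributes at most $C\delta/J$. There are therefore sets $\mathcal J_+$ and $\mathcal J_-$, each of size $\gtrsim J$, on which

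$$\epsilon_j\lesssim\delta/J,\qquad\pm(\sigma_j-\nu_j)\gtrsim\delta/J.$$

For small $\theta$, both $\sigma_j$ and $\nu_j$ lie in $[1/(2J),2/J]$ on these sets.

**Comparing two domains.** By averaging, we can choose $j\in\mathcal J_+$ and $l\in\mathcal J_-$ with $|d_j|+|d_l|\lesssim\mathcal E$. Suppose $\mathcal E\le\theta\delta$. For small $\theta$, (15) gives $L_j-A_j\gtrsim\delta/J$ and $A_l>L_l$.

The definitions give $|\log(w_j/w_l)|\lesssim\delta+g\mathcal E$, and the same bound for $|\log(L_j/L_l)|$. Therefore

$$\log\frac{L_j}{A_j}\le\log\frac{L_j}{L_l}+\log\frac{A_l}{A_j}\lesssim\delta+g\mathcal E.$$

On the other hand, put $v=\delta R/J=R/\sqrt{Jn}$. By (15) and (16),

$$\frac{L_j}{A_j}-1\ge\frac{L_j-A_j}{\sqrt{A_jL_j}}\gtrsim\frac\delta{\sqrt{(J/R)(J/R+\delta)}}=\frac v{\sqrt{1+v}}.$$

Since $1+v/\sqrt{1+v}\ge\sqrt{1+v}$, the last two displays imply

$$\log(1+v)\lesssim\delta+g\mathcal E.$$

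We also have $\log(1+v)\ge\log(1+\delta/\sqrt\theta)\ge\delta/(2\sqrt\theta)$. Fix $\theta$ small enough to absorb the term $\delta$. Including the alternative $\mathcal E>\theta\delta$, we have proved

$$\mathbb E\,\mathcal E\gtrsim\min\Big\{\sqrt{\frac Jn},\ \frac1{\bar g}\log\Big(1+\frac R{\sqrt{Jn}}\Big)\Big\}.\tag{17}$$

**Choosing the number of domains.** Let $n_0=2/\theta$ and $J=\max\{2,\lfloor\theta\Psi^2n\rfloor\}$. We have $\Psi^2n\le n$ and $\Psi^2n\le Kn/\bar g^2\le R/\bar g$, so this $J$ is admissible. It satisfies $\sqrt{J/n}\gtrsim\Psi$. It also satisfies $J\le2R/\min\{\bar g,R\}$, so $R/\sqrt{Jn}\ge\sqrt{K/2}$. Both terms in (17) are thus $\gtrsim\Psi$. ∎

### A.7. Proof of Proposition 8

For two load vectors $\rho,\rho'$, write their price difference as $D(\rho-\rho')$, where $D$ is diagonal with entries in $[0,\lambda]$. Integrating the softmax derivative along the segment between the price vectors gives

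$$S(\rho)-S(\rho')=-\beta HD(\rho-\rho').$$

Here $H$ is an average of matrices $\operatorname{diag}(P)-PP^\top$ with $P$ in the simplex. In particular, $0\le H_{jj}\le1/4$ and $\sum_{i\ne j}|H_{ij}|=H_{jj}$.

Column $j$ of $\mu I-(1-\mu)\beta HD$ therefore has $\ell_1$ norm

$$|\mu-v_j|+v_j=\max\{\mu,2v_j-\mu\},\qquad v_j=(1-\mu)\beta D_{jj}H_{jj}\le(1-\mu)\beta\lambda/4.$$

This proves the Lipschitz bound. For $\mu=\beta\lambda/(4+\beta\lambda)$, the bound equals $\mu<1$.

For sharpness, take linear costs, $N=2$ and $q=0$, and write $\rho=(1/2+z,1/2-z)$. The iteration becomes $z\mapsto\mu z-\frac{1-\mu}2\tanh(\beta\lambda z)$. Its derivative at zero is less than $-1$ when $\beta\lambda>2(1+\mu)/(1-\mu)$. ∎
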